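# Filtering with the Crowd: the limits of ladder strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the CrowdScreen model, a strategy classifies an item from at most $m$ noisy answers. It should minimize the expected number of questions while keeping the error below a threshold. Groz, Levin, Meilijson and Milo compute the best *ladder* strategy in $O(2^{2m})$ operations. They adopt the conjecture that optimal deterministic strategies are ladders, and leave lower bounds open. We first refute the conjecture. For every pair of error rates in $(0,1/2)$ and every large $m$, there is a selectivity, exponentially close to 1, for which a ladder is optimal on only an $O(1/\sqrt m)$ fraction of the nontrivial thresholds. We then show that the exponent of their algorithm is optimal up to a polylogarithmic factor. Under the Exponential Time Hypothesis, the best ladder cannot be computed in time $2^{o(m/\log^3 m)}$, even when both error rates are about 10% and all parameters are rationals of $O(m)$ bits. Both results concern exact optimization.

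**Keywords and phrases** CrowdSourcing, filtering, sequential tests, lower bounds.

## 1 Introduction

### CrowdSourcing for Filtering

Suppose a city wants to know which of its street photographs show a damaged road sign. Workers can inspect a photograph, but each is wrong one time in ten, and each answer has a price. After every answer, the city must choose between paying for another opinion and classifying the photograph. A *strategy* makes this choice from the numbers of positive and negative answers received so far. We want the cheapest strategy that is accurate enough and never asks more than $m$ questions.

### The CrowdScreen Framework

Parameswaran et al. [9] formalized this problem and showed that linear programming solves it when strategies may be randomized. For deterministic strategies they proposed to search among *ladders*, which continue between two monotone boundaries. Groz et al. [5] implement this search in $O(2^{2m})$ operations.

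Two questions remain about this approach. First, it is exact only under the conjecture that every optimal strategy is a ladder [5, Section 2.3]. Second, although there are exponentially many ladders, an algorithm might find the best one without enumerating them. Lower bounds are left open in [5, Section 4.1].

### Contributions

In Section 3 we show that the conjecture fails for all error rates. For a suitable selectivity, which depends on $m$ and is close to 1, it fails for all but a vanishing fraction of the nontrivial thresholds (Theorem 1). When one error rate is small, the unique optimum can even terminate at an isolated point surrounded by continuing points (Proposition 2).

In Section 4 we prove that, under the Exponential Time Hypothesis (ETH), the bound $O(2^{2m})$ cannot be improved to $2^{o(m/\log^3 m)}$ (Theorem 3). The lower bound holds for ladders and for unrestricted deterministic strategies. The difficulty is that an instance consists of a handful of numbers, and every worker behaves in the same way. Our reduction uses the error rate to create one near-coincidence between two pieces of boundary, and then reuses it all along the grid.

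Two proofs are deferred to Appendix A.

## 2 Preliminaries

### 2.1 Definitions

We use the model of [5, 9]. An instance consists of a selectivity $s\in(0,1)$, error rates $e_0,e_1\in(0,1/2)$, a threshold $\tau$ and a budget $m$. The point $(x,y)$ represents $x$ negative and $y$ positive answers. The probability of receiving one given sequence of such answers, jointly with the item being negative or positive, is respectively

$$S_0(x,y)=(1-s)(1-e_0)^xe_0^y,\qquad S_1(x,y)=s\,e_1^x(1-e_1)^y .$$

A point is *accepting* if $S_1>S_0$ and *rejecting* if $S_1<S_0$. The ratio $S_1/S_0$ increases strictly with $y$ and decreases strictly with $x$.

**Strategies.** All strategies in this paper are deterministic. A strategy declares each point *terminating* or *continuing*, and terminates whenever $x+y=m$.

Let $Path(P)$ count the lattice paths from the origin to $P$ that meet no terminating point before $P$. The point $P$ is *reachable* if $Path(P)>0$. The functions $cPath$ and $tPath$ equal $Path$ on continuing and terminating points respectively, and vanish elsewhere. We identify strategies that agree on their reachable points.

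With $M=\min(S_0,S_1)$, the cost and the error are

$$C=\sum_P cPath(P)\,(S_0+S_1)(P),\qquad E=\sum_P tPath(P)\,M(P). \tag{1}$$

A strategy is *feasible* if $E\le\tau$. It is *optimal* if it has the least cost among feasible strategies.

**Ladder strategies.** A ladder is given by two non-decreasing maps $up$ and $low$. A reachable point continues exactly when $y<up(x)$ and $x<low(y)$. The reachable points with $y\ge up(x)$ must not be rejecting, and the other reachable terminating points must not be accepting. Section 3 uses only the following consequence.

> **(L)** If a reachable terminating point $(x,y)$ is accepting, then no point $(x',y')$ with $x'\le x$ and $y'\ge y$ is reachable and continuing.

### 2.2 General Framework

The benefit of one more question on a single path is

$$\gamma(x,y)=M(x,y)-M(x+1,y)-M(x,y+1).$$

Each $S_i$ is the sum of its values at the two successors. Hence $\gamma\ge0$, and $\gamma>0$ exactly when one successor is accepting and the other is rejecting. Conservation of paths makes the error telescope:

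$$E=M(0,0)-\sum_P cPath(P)\,\gamma(P). \tag{2}$$

Adding terminating points therefore never lowers the error. By (1), it strictly lowers the cost if one of the added points was reachable and continuing.

Let $\tau_{\min}$ be the least error of any strategy. We call the thresholds in $[\tau_{\min},M(0,0))$ *nontrivial*. Smaller thresholds are infeasible, and larger ones are met without asking anything.

## 3 Optimal Strategies Need Not Be Ladders

Both of our constructions use a grid with three rows. Let $X=m-2$ and

$$Q=\{0,\dots,X-1\}\times\{0,1,2\}.$$

We will choose $s$ so that $(X-1,3)$ is accepting and $(X,2)$ is rejecting. Within the budget, all points with $y\ge3$ are then accepting and all points with $x\ge X$ are rejecting. So $\gamma=0$ outside $Q$, and optimal strategies terminate as soon as they leave $Q$. We only consider strategies that do so.

### 3.1 Most Thresholds Have No Optimal Ladder

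We use a counting argument. The nontrivial thresholds span $\Omega(m^2)$ suitable units. Only $O(m^{3/2})$ ladders are candidates for optimality, and each can be optimal over only $O(1)$ units.

▶ **Theorem 1.** *Fix $e_0,e_1\in(0,1/2)$. For large $m$, define $s$ by $S_0(m-3,2)=S_1(m-3,2)$. The thresholds for which some optimal deterministic strategy is a ladder form an $O(1/\sqrt m)$ fraction, in Lebesgue measure, of the nontrivial thresholds. The implied constant depends only on $e_0$ and $e_1$.*

**Proof.** We take as unit $u=\gamma(X-1,2)=(1-e_0-e_1)S_0(X-1,2)$, and define the *gain* of a strategy as

$$G=\sum_P cPath(P)\,\gamma(P)/u.$$

Write $\tau=M(0,0)-gu$. By (2), feasibility means $G\ge g$. The nontrivial thresholds correspond to $g\in(0,G_{\max}]$, and continuing everywhere in $Q$ shows that $G_{\max}\ge\binom{X+1}{2}$.

There is a constant $c$ such that all points with $x\le X-c$ are accepting. Thus $\gamma=0$ for $x<X-c$, and $\gamma=O(u)$ on the rest of $Q$. At most $X$ paths reach a point of $Q$ in row 0 or 1, so these rows contribute at most $c_1X$ to $G$, for some constant $c_1$. In row 2, only $(X-1,2)$ contributes. We set aside the values $g\le c_1X$, so that $(X-1,2)$ is reachable and continuing in every feasible strategy.

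Let $\sigma$ be a ladder that is optimal for $g$. By (L), it has no reachable accepting terminating point in row 0, and it has the following form, which we denote by $\sigma(i,j,Z)$. For some $0\le i\le j\le X-1$, its terminating points in $Q$ are:

- the points $(x,1)$ with $x<i$;
- the points $(x,2)$ with $x<j$;
- a set $Z$ of points of rows 0 and 1 with $x>X-c$.

In any strategy of this form, $cPath(x,1)=x-i+1$ for $i\le x\le X-c$, and $Path(X-1,2)=\sum_{x=j}^{X-1}cPath(x,1)$. Hence

$$G(\sigma(i,j,Z))=\sum_{x=j}^{X-1}(x-i)+O(X). \tag{3}$$

*Few ladders can be optimal.* Let $r=\lceil\sqrt X\rceil$ and suppose $j-i>r$. Compare $\sigma$ with $\sigma'=\sigma(i+1,i+r,Z)$.

In $\sigma'$, the value $cPath(i,1)$ drops from 1 to 0, which saves at least $S_1(i,1)$. The function $cPath$ can increase only at points $(x,2)\in Q$ with $x\ge i+r$. These satisfy $S_0\le S_1$ and $Path\le X^2$, so they add at most $2X^3e_1^{\,r}S_1(i,1)$ to the cost. Thus $\sigma'$ is strictly cheaper for large $X$.

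By (3), $G(\sigma')-G(\sigma)=(j-i)^2/2+O(X)$. Optimality of $\sigma$ requires this difference to be negative, so $j-i=O(\sqrt X)$. There are $O(1)$ choices for $Z$, which leaves $O(X^{3/2})$ candidates for $\sigma$.

*Each candidate serves few thresholds.* The point $(X-c,0)$ is continuing in $\sigma$, and exactly one path reaches it. Terminating there strictly lowers the cost. It removes $O(1)$ paths to each of $O(1)$ points, so it lowers the gain by $O(1)$. Optimality therefore forces $G(\sigma)-O(1)\le g\le G(\sigma)$.

The values of $g$ that admit an optimal ladder thus have measure $O(X^{3/2})$, out of a range of length $\Omega(X^2)$. ◀

### 3.2 Optimal Strategies with a Hole

The last step of this proof improves a ladder by accepting on its lower boundary. One might hope to save the conjecture by allowing both decisions on both boundaries. The next example rules this out, since its continuing region is not the region between two monotone boundaries.

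▶ **Proposition 2.** *Fix $e_1\in(0,1/2)$. For every large $n$, let $e_0=n^{-3}$ and $m=n^4+2$. There are $s$ and $\tau$ for which the optimal deterministic strategy is unique and has a reachable terminating point whose eight neighbors are all reachable and continuing.*

Intuitively, the threshold leaves exactly enough error to terminate at one point of row 1 that many paths visit. This saves more than any alternative, and leaves no error to spend on the single path that passes underneath. The proof is in Appendix A.

## 4 A Lower Bound for the Best Ladder

We now turn to running time. By the sparsification lemma [6], ETH implies that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$.

▶ **Theorem 3.** *From a 3-CNF formula with $n$ clauses, one can compute in polynomial time an instance and a cost bound $K$ with the following properties.*

1. *The budget is $m=O(n\log^3n)$, all parameters are rationals of $O(m)$ bits, $e_0=e_1\in(0.10,0.11)$, and $s\in(0.74,0.75)$.*
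2. *If the formula is satisfiable, some ladder has $E\le\tau$ and $C\le K$.*
3. *Otherwise, no deterministic strategy has $E\le\tau$ and $C\le K$.*

*Hence, under ETH, neither a cheapest feasible ladder nor an optimal deterministic strategy can be computed in time $2^{o(m/\log^3m)}$ times a polynomial in the input length.*

The reduction goes from formulas to sums of integers, then to binary words, and finally to strategies.

### 4.1 From Formulas to Sums

A *sum instance* consists of sets $A,D\subseteq\{0,\dots,N-1\}$ and a set $B\subseteq A+D$ of *marked* integers. We require that every integer has at most three representations $a+d$, and that those with three are marked. For $Y\subseteq A$, define the *digits*

$$\delta_j(Y)=\bigl|\{(a,d)\in Y\times D: a+d=j\}\bigr|-[j\in B]\ \in\{-1,0,1,2\}.$$

The set $Y$ is a *solution* if all its digits lie in $\{0,1\}$.

▶ **Lemma 4.** *From a 3-CNF formula with $n$ clauses, one can compute in polynomial time a sum instance with $N=O(n\log^3n)$ that has a solution if and only if the formula is satisfiable.*

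The proof, in Appendix A, routes the formula through a permutation network. This is the only step that loses more than a constant factor in size.

### 4.2 From Sums to Words

Let $z\in[0.302,0.304]$. For a binary word $b=b_1b_2\cdots$, padded with zeros if it is finite, define

$$f_{-1}=f_0=1,\qquad f_t=f_{t-1}+b_tf_{t-2},\qquad F(b)=\sum_{t\ge1}f_tz^t .$$

In Section 4.3, the word will describe the boundary of a ladder and $f_t$ will count paths.

Since $f_t\le2f_{t-1}$, the terms $f_tz^t$ decrease, and words sharing their first $k$ letters have values within $O((2z)^k)$ of each other. We will use the constants

$$\alpha=\frac1{1-z}\in[1.432,\,1.437],\qquad \beta=1+2z+3z^2+5z^3+\dots=\frac{1+z}{1-z-z^2}\le2.161 .$$

▶ **Example 5.** The word $11000\cdots$ gives the sequence $2,3,3,3,\dots$, and the word $10111\cdots$ gives $2,2,4,6,10,\dots$. Their values differ by

$$z^2(3\alpha-2\beta)=\frac{z^2(1-3z-z^2)}{(1-z)(1-z-z^2)}, \tag{4}$$

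which vanishes at $z=(\sqrt{13}-3)/2\approx0.3028$.

This is essentially the only way for two words to have close values. Call position $t$ *critical* in $b$ if it directly follows a run of exactly one 1, and either $b_tb_{t+1}b_{t+2}=100$ or $b_tb_{t+1}=01$.

▶ **Lemma 6.** *Suppose $b$ and $b'$ first differ at a position $t$ that is not critical in $b$. Then $|F(b)-F(b')|\ge0.07f_{t-1}z^t$. If $b_{t-1}=0$, the constant can be raised to $0.7$.*

**Proof.** Let $f=f_{t-1}$ and $r=f_{t-2}/f$. Reading a 0 resets this ratio to 1, and reading a 1 replaces $r$ by $1/(1+r)$. So $r=1$ at the start or after a 0, $r=1/2$ after a run of one 1, and $r\in[3/5,2/3]$ after a longer run.

From position $t$ on, the word with letter 1 has terms at least $(1+r)f$. The word with letter 0 has terms at most $f,2f,3f,5f,\dots$. The difference of their values is therefore at least $fz^t((1+r)\alpha-\beta)$. The last factor exceeds $0.7$ if $r=1$, and exceeds $0.13$ if $r\ge3/5$.

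If $r=1/2$, the factor is at least $-0.013$. As $t$ is not critical, either $b_t=1$ and one of $b_{t+1},b_{t+2}$ is 1, or $b_t=b_{t+1}=0$. In both cases our bound on term $t+1$ or $t+2$ of $b$ improves by at least $f$. This adds at least $z^2>0.09$ to the factor. ◀

**Cells.** Let $k$ be a sufficiently large absolute constant. We define three *switches*:

$$\begin{aligned}
W_0&=(110)(0^k)(1^k0)(1^k0)(10),\\
W_1&=(10)(1^k0)(110)(1^k0)(0^k),\\
W_*&=(110)(1^k0)(1^k0)(10)(0^k).
\end{aligned}$$

A *cell* is a word $W\,0^k\,c\,0^k$, where $W$ is a switch and $c$ is either $01$, which encodes digit 0, or $10$, which encodes digit 1. In a concatenation of cells, the only critical positions are the second letters of the switches $W_0$ and $W_1$. This is also where these two switches first differ.

After a 0, the last two terms of $f$ are equal, so the recurrence restarts up to a factor. The three switches are permutations of the same blocks, each ending in 0. Hence all cells have the same length $\ell$ and multiply $f$ by the same factor $f_\ell$. Put $w=f_\ell z^\ell$.

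Number the cells of a concatenation from 0, and let $t_j$ be the position of the first letter of $c$ in cell $j$. Then $f_{t_j-1}z^{t_j}=\theta w^j$, where $\theta$ does not depend on the choice of cells. Both $\theta$ and $w$ are at most $(2z)^k$. Whatever the other cells are:

- raising the digit of cell $j$ from 0 to 1 adds $\theta w^j$ to $F$;
- replacing $W_0$ by $W_1$ in cell $a$ subtracts $\Delta w^a$, where $\Delta=F(W_0)-F(W_1)$.

We now tune $z$ so that flipping switch $a$ is compensated by raising the digits at the positions $a+D$.

▶ **Lemma 7.** *Given a sum instance, let $L=2N\ell$. One can compute in time polynomial in $N$ a rational $\rho\in[0.337,0.338]$ of $O(L)$ bits and a rational $\Phi$ such that, for $z=\rho/(1+\rho^2)$:*

1. *if there is a solution, some word $b$ of length $L$ satisfies $|F(b)-\Phi|\le2z^{4L}$;*
2. *otherwise, every word $b$ satisfies $|F(b)-\Phi|>0.01z^L$.*

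**Proof.** *Choice of $\rho$.* Consider the polynomial

$$\Psi(z)=\Delta-\theta\sum_{d\in D}w^d.$$

It differs from (4) by $O((2z)^k)$, uniformly in $D$. The values $\rho=0.337$ and $\rho=0.338$ give $z=0.3026\ldots$ and $z=0.3033\ldots$, where (4) has opposite signs. For $k$ large enough, so does $\Psi$.

The coefficient of $z^t$ in $\Psi$ is $O(2^t)$, so $\Psi'$ is bounded on our interval by an absolute constant. Thus $O(L)$ bisection steps on $\rho$ achieve $|\Psi(z)|\le z^{4L}$.

*Choice of $\Phi$.* For $Y\subseteq A$, let $b(Y)$ consist of $2N$ cells. Cell $j$ uses $W_1$ if $j\in Y$, $W_0$ if $j\in A\setminus Y$, and $W_*$ otherwise. Its digit is the element $\bar\delta_j$ of $\{0,1\}$ closest to $\delta_j(Y)$. Let $\varepsilon_j=\delta_j(Y)-\bar\delta_j\in\{-1,0,1\}$, and define

$$\Phi(Y)=F(b(Y))+\sum_j\varepsilon_j\theta w^j,\qquad \Phi=\Phi(\emptyset).$$

Adding an element $a$ to $Y$ changes $\Phi(Y)$ by exactly $-w^a\Psi(z)$. Hence $|\Phi(Y)-\Phi|\le2z^{4L}$ for every $Y$. If $Y$ is a solution, all $\varepsilon_j$ vanish, which proves the first claim.

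*Second claim.* Suppose that there is no solution, but $|F(b)-\Phi|\le0.01z^L$. Choose $Y$ so that $b(Y)$ has the longest common prefix with $b$. Let $t$ be the first position where they differ, with $t=\infty$ if they are equal.

Position $t$ is not critical in $b(Y)$. Otherwise it would be the second letter of a cell $a\in A$. Toggling $a$ in $Y$ would flip that letter and change nothing before it, giving a longer common prefix.

Let $j$ be the least index with $\varepsilon_j\ne0$, and let $\omega=\theta w^j\ge z^L$. The later values $\varepsilon_i$ contribute at most $\omega w/(1-w)$ to $\Phi(Y)$ in absolute value. For $k$ large, we get

$$F(b)-F(b(Y))=(\varepsilon_j+\xi)\,\omega,\qquad|\xi|\le0.02. \tag{5}$$

In $b(Y)$, position $t_j$ is preceded by $k$ zeros. We distinguish three cases.

- **$t\le t_j-k$.** Then $f_{t-1}z^t\ge z^{-k}\omega$. Lemma 6 gives a difference of at least $0.07z^{-k}\omega$, contradicting (5).
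- **$t_j-k<t<t_j$.** Then $t$ follows a 0, and $f_{t-1}z^t\ge\omega/z$. Lemma 6 gives a difference of at least $0.7\omega/z>2\omega$, contradicting (5).
- **$t\ge t_j$.** The terms before $t_j$ agree. Call *tail* the sum of the remaining terms of $F$, divided by $\omega$. The tail of $b$ lies between the tails obtained with all zeros and with all ones, which are $\alpha>1.43$ and $(2+z)/(1-z-z^2)<3.82$. The tail of $b(Y)$ is $1+\bar\delta_j+2z\alpha+O((2z)^k)$. By (5), the tail of $b$ is therefore within $0.03$ of $1+\delta_j(Y)+2z\alpha$. Since $2z\alpha\in[0.864,0.874]$, it is below $0.91$ if $\delta_j(Y)=-1$, and above $3.83$ if $\delta_j(Y)=2$. Both are impossible. ◀

### 4.3 From Words to Strategies

It remains to show that $F$ governs both cost and error, and that a strategy meeting both bounds must follow a word for a long time.

**Proof of Theorem 3.** Apply Lemmas 4 and 7. We may assume that $N$ is larger than any given constant. Set

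$$e_0=e_1=\frac{\rho^2}{1+\rho^2},\qquad s=\frac1{1+\rho},\qquad m=5L,\qquad \eta=z^{4L}.$$

*Cost and error.* The *time* of $(x,y)$ is $t=x+y$. Its *level* $q$ is $y-x$ if $y\ge x$, and $x-y-1$ otherwise. The point is accepting in the first case and rejecting in the second. As $e_0=z\rho$ and $1-e_0=z/\rho$, we have

$$\{S_0,S_1\}=\{sz^t\rho^{-q},\ sz^t\rho^{q+1}\}.$$

Call the points of level 0 *inner* and those of level 1 *outer*. There is one inner point at each time, and one outer point at each positive time. An inner point leads to the next inner and outer points. An outer point leads to the next inner point and to a point of level 2.

The sum $S_0+S_1$ equals $z^t$ at inner points and $(1/z-1)z^t$ at outer points. It is at least $z^t$ at all other points. The function $\gamma$ vanishes except at inner points, where it equals $\gamma_0z^t$ with $\gamma_0=s\rho(1-z-z\rho)>0.1$.

For an arbitrary strategy, define

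$$I=\sum_{\text{inner}}cPath\cdot z^t,\qquad T=\sum_{\text{inner}}tPath\cdot z^t,\qquad J=\sum_{\text{outer}}cPath\cdot z^t .$$

Let $C_2$ be the part of the cost spent at levels 2 and above, so that $C=I+(1/z-1)J+C_2$. Counting the paths that enter inner points gives $I+T=1+z(I+J)$. Put $\lambda=(1-z)/z^2$ and $\lambda'=1+\lambda(1-z)$. Eliminating $J$ and using (2), we obtain

$$E=s\rho-\gamma_0I,\qquad C=\lambda'I-\lambda+\lambda T+C_2. \tag{6}$$

*Words as boundaries.* Suppose that, up to some time, a strategy continues at inner points and terminates at reachable points of level 2. Let $b_t=1$ if it continues at the outer point of time $t$, and $b_t=0$ otherwise. Over that period, the inner point of time $t+1$ is reached by exactly $f_t$ paths: $f_{t-1}$ come from the preceding inner point, and $b_tf_{t-2}$ from the preceding outer point. The corresponding terms of $I$ are thus those of $1+z+zF(b)$.

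We let $I^*=1+z+z\Phi$ and choose

$$\tau=s\rho-\gamma_0(I^*-3\eta),\qquad K=\lambda'(I^*+3\eta)-\lambda+\lambda\eta .$$

We round both numbers up by at most $\eta$, so that they have $O(m)$ bits. This gives property 1.

*Satisfiable formulas.* Let $b$ be the word from Lemma 7. Continue at the inner points before time $m$ and at the outer points with $b_t=1$, and terminate elsewhere. This strategy is a ladder. For $x,y<m/2$ its boundaries are

$$up(x)=x+1+b_{2x+1},\qquad low(y)=y+2+b_{2y+2},$$

and it closes at $up(m/2)=m/2$.

We have $C_2=0$. Since $f_t\le2^L$ for all $t$, we also have $T\le2^Lz^m\le\eta$, and truncating $1+z+zF(b)$ at time $m$ removes at most $2\eta$. Hence $|I-I^*|\le3\eta$, and (6) gives $E\le\tau$ and $C\le K$.

*Unsatisfiable formulas.* Suppose some deterministic strategy has $E\le\tau$ and $C\le K$. By (6), the first inequality gives $I\ge I^*-O(\eta)$. The second then shows that $|I-I^*|$, $T$ and $C_2$ are all $O(\eta)$.

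A reachable terminating inner point of time $t$ contributes at least $z^t$ to $T$. A reachable continuing point of time $t$ and level at least 2 contributes at least $z^t$ to $C_2$. As $\eta=o(z^{3L})$, neither exists with $t\le3L$. The strategy therefore follows some word $b$ up to time $3L$. Since $Path\le2^t$ everywhere,

$$I=1+z+zF(b)+O((2z)^{3L}).$$

Now $(2z)^3<0.75z$, so $|F(b)-\Phi|=o(z^L)$. This contradicts Lemma 7 and proves property 3.

Finally, the cost and error of a given strategy can be evaluated exactly in polynomial time. A cheapest feasible strategy from either class therefore decides the formula, and $m/\log^3m=O(n)$. ◀

## 5 Conclusion and Related work

The enumeration of ladders does not always return an optimal deterministic strategy. For the task it does solve, finding the best ladder, its exponent is optimal under ETH up to a factor $O(\log^3m)$. Our arguments rely on exponentially small differences in cost. They are thus compatible with the good performance of the heuristics reported in [5].

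The closest works are [9] and [5], from which we take the model, the conjecture and the question of lower bounds. The exponential lower bound proved in [5] counts ladders, so it only constrains algorithms that enumerate them all.

Without a budget, the sequential probability ratio test is optimal for the error probabilities that it attains [12]. Pabbaraju, Valiant and Verma [8] give a proof on the grid for symmetric hypotheses, through a weighted sum of cost and error. Equation (6) is in the same spirit: for one weighting, all ladders between two adjacent tests are tied up to truncation. Our hardness comes from choosing among them under an error constraint.

For general constrained Markov decision processes, Feinberg [4] proved that optimizing over stationary deterministic policies is NP-hard. McMahan [7] gave an approximation scheme for deterministic policies that may depend on the whole history. In these problems the transition structure is part of the input, whereas here three numbers determine it.

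Our reduction borrows two ideas. Example 5 is an analogue of the ambiguity between $100\cdots$ and $011\cdots$ in non-integer bases [3]. Routing a formula through a fixed network, to obtain a structured instance of nearly linear size, is familiar from probabilistically checkable proofs [10]. A different problem on sums, recognizing sumsets in $[0,N]$, requires time $2^{\Omega(N^{1/4})}$ under ETH [1].

Three questions remain open. Can the factor $\log^3m$ be removed? Can an optimal deterministic strategy be found in time $2^{O(m)}$, now that ladders do not suffice? Does the ladder conjecture hold in the symmetric case $e_0=e_1$, $s=1/2$?

## Appendix A

### An optimal strategy with a hole

**Proof of Proposition 2.** Here $X=n^4$. Define $s$ by $S_1(X-1,3)=2S_0(X-1,3)$, and let $u=S_0(X-1,3)$. Then

$$S_0(X-a,y)=u\,(1-e_0)^{1-a}\,n^{9-3y},\qquad S_1(X-a,y)=2u\,e_1^{1-a}(1-e_1)^{y-3}. \tag{7}$$

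For large $n$, the point $(X,2)$ is rejecting, as Section 3 requires, and $\gamma(X-1,2)=u$.

Call a point of $Q$ *left* if $x\le X/2$, and *right* otherwise. The choice of $s$ gives

$$1-s\le s\,e_1^{X-1}2^{O(n)}<s\,e_1^{X/2}/4,$$

so all left points are accepting.

*Losses.* We describe a strategy by its set of terminating points in $Q$. Its *loss* is $(E-\tau_{\min})/u$. By (2), the loss is monotone in this set. The loss of the single point $(x,y)$ is $\binom{x+y}{y}h(x,y)$, where $h$ vanishes outside $Q$ and

$$h(x,y)=\gamma(x,y)/u+h(x+1,y)+h(x,y+1)\quad\text{in }Q.$$

In particular $h\ge1$ on $Q$, and $h$ is non-increasing along each row.

By telescoping, $u\,h(P)$ is $M(P)$ minus the sum of $M$ at the endpoints of all paths from $P$ to their first point outside $Q$. If $P$ is accepting, this is the sum of $S_0-S_1$ over those paths that end at a rejecting point. If $P$ is rejecting, it is the sum of $S_1-S_0$ over those that end at an accepting point.

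Let $U=(S_0-S_1)(X,2)/u=\Theta(n^3)$. Counting the paths that exit at $(X,2)$ gives, at left points,

$$h(x,2)=U,\qquad h(x,1)\ge(X-x)U,\qquad h(x,0)\ge(X-x)^2U/2 .$$

*The strategy.* Let $Top=\{(x,2):x<n^2\}$ and $H=(X-2,1)$. Let $\sigma^*=Top\cup\{H\}$, and set $\tau=E(\sigma^*)$. In $\sigma^*$, the point $H$ is reachable and its eight neighbors are reachable and continuing.

We have $h(H)\le S_1(H)/u=O(1)$, so $H$ alone has loss $L_H=(X-1)h(H)=O(n^4)$. No path meets both $Top$ and a right point of row 0 or 1, so the losses of such sets add up. The allowed loss is therefore

$$U\,n^2(n^2+1)/2+L_H=(1/2+o(1))XU .$$

Let $\sigma$ be an optimal strategy. We show that $\sigma=\sigma^*$.

*Left points and row 2.* Each of the following points exceeds the allowed loss on its own, so it is not in $\sigma$:

- a left point of row 0 or 1, whose loss is at least $XU$;
- a left point of row 2 outside $Top$, whose loss is at least $U(n^2+1)(n^2+2)/2$;
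- a right point of row 2, whose loss is at least $X^2/8$.

If $\sigma$ omitted a point of $Top$, its cost on left points would exceed that of $\sigma^*$ by at least $s\,e_1^{n^2}/4$. The entire cost of $\sigma^*$ on right points is at most $6X^3s\,e_1^{X/2}$, which is smaller. Hence $\sigma=Top\cup Z$, where $Z$ consists of right points of rows 0 and 1 and has loss at most $L_H$.

*Row 1.* A right point $(x,1)$ with $x<X-2$ has loss at least $(x+1)(h(H)+X-2-x)$. This exceeds $L_H$, because $x+1>h(H)$. So the only possible points of $Z$ in row 1 are $H$ and $(X-1,1)$.

*Row 0.* Let $a=1+\lceil5\log_{1/e_1}n\rceil$. By (7), the point $(X-a,0)$ is rejecting. The vertical path from it shows that

$$h(X-a,0)\ge\frac{S_1(X-a,3)}{2u}\ge n^5>L_H.$$

So the points of $Z$ in row 0 lie in the last $O(\log n)$ columns.

*Comparison.* Let $\mu=S_0(X-1,0)=n^9u$. We use (7) to measure savings in cost relative to the strategy $Top$.

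- Points of $Z$ in row 0 save $O(\mu\log n)$ in total. Only the first is reached, with probability $O(\mu)$, and $O(\log n)$ questions remain there.
- The point $(X-1,1)$ removes at most $X$ paths from each of $(X-1,1)$ and $(X-1,2)$. It saves at most $(1+o(1))n\mu$.
- The point $H$ alone removes $X-1$ paths from each of $H$ and $(X-1,1)$. It saves at least $(2-o(1))n\mu$.

Optimality therefore requires $H\in Z$. Any other point of $Z$ would cut the path that follows row 0 to $(X-1,0)$ and then climbs to $(X-1,2)$. That path avoids $H$, so the loss of $Z$ would be at least $L_H+1$. Thus $Z=\{H\}$. ◀

### Encoding a formula as a sum instance

**Proof of Lemma 4.** *Not-all-equal constraints.* We start with a standard reduction. Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal constraints $(l_1,l_2,p)$ and $(\bar p,l_3,o)$, where $p$ is a fresh variable and $o$ is shared by all clauses. Then treat each negation $\bar p$, of an old or new variable $p$, as a variable of its own, and add the constraint $(p,p,\bar p)$. Complementing all variables preserves these constraints, so $o$ may be assumed false. We obtain $n'=O(n)$ triples without negations, satisfiable exactly when the formula is.

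Number the $3n'$ occurrences of variables from 0 in two ways. In the first numbering, the occurrences of each variable are consecutive. In the second, triple $i$ receives $3i$, $3i+1$ and $3i+2$.

*Routing.* Let $\kappa=\lceil\log_2 3n'\rceil$. We use the rearrangeability of the Beneš network [2, 11]. For any permutation $\pi$ of $\{0,\dots,2^\kappa-1\}$, one can compute in time polynomial in $2^\kappa$ permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2\kappa-1}=\pi$ and indices $j_t<\kappa$ such that

$$\pi_t(v)-\pi_{t-1}(v)\in\{0,\pm2^{j_t}\}\quad\text{for all }v.$$

We apply this to a permutation that takes the first numbering to the second. Each occurrence then has a route $v_0,\dots,v_{2\kappa-1}$, with $v_t=v_{t-1}+c_t2^{j_t}$ and $c_t\in\{-1,0,1\}$.

*Vertices.* We build a set $V$ of vertices $(v,c,l)$, where $l$ is called the *layer*. Each occurrence contributes a *wire*, made of:

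- the vertices $(v_t,0,2t+2)$ for $0\le t\le2\kappa-1$;
- the vertices $(v_{t-1},c_t,2t+1)$ for $1\le t\le2\kappa-1$;
- a last vertex $(v_{2\kappa-1},c,4\kappa+1)$, where $c=0,3,9$ according as $v_{2\kappa-1}\equiv0,1,2\pmod 3$.

We also add $(v,0,1)$ whenever occurrences $v$ and $v+1$ of the first numbering belong to the same variable.

*Links and triangles.* A vertex of layer $l$ is *linked* to a vertex of layer $l+1$ if the first two coordinates change by one of the following vectors.

| layer $l$ | vectors |
|---|---|
| $1$ | $(0,0),\ (1,0)$ |
| $2t$, for $1\le t<2\kappa$ | $(0,c)$ with $c\in\{-1,0,1\}$ |
| $2t+1$, for $1\le t<2\kappa$ | $(c\,2^{j_t},-c)$ with $c\in\{-1,0,1\}$ |
| $4\kappa$ | $(0,0),\ (0,3),\ (0,9)$ |

Vertices of one layer have distinct first coordinates, and the second coordinate is 0 in even layers. So the links join exactly the consecutive vertices of each wire, and each vertex $(v,0,1)$ to the starts of wires $v$ and $v+1$.

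A *triangle* is a translate of $\{(0,0),(1,3),(2,9)\}$ within a layer. If two vertices of one layer have second coordinates differing by 3, 6 or 9, they lie in the last layer, and the difference determines their first coordinates modulo 3. Hence a triangle either meets $V$ in at most one vertex, or consists of the three wire ends of a triple.

All wires have the same length. The formula is therefore satisfiable if and only if $V$ has a 2-coloring in which no linked pair, and no triangle contained in $V$, is monochromatic.

*Translation invariance.* Embed $V$ in $\mathbb Z^4$ by replacing layer $l$ with $(l,0)$ if $l$ is odd, and with $(0,l)$ if $l$ is even. The difference between two consecutive layers then occurs for no other ordered pair of layers.

Each vector of the table, together with its layer, thus becomes a two-point *pattern* in $\mathbb Z^4$. The translates of these patterns that lie in $V$ are exactly the linked pairs. The triangle becomes a three-point pattern. We translate each pattern to contain the origin, and list the patterns as $\Pi_0,\dots,\Pi_{R-1}$, with every two-point pattern listed twice. We have $R=O(\log n)$.

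*Integers.* The vertices, the pattern points and their differences lie in a centered box of size $O(n)\times O(1)\times O(\log n)\times O(\log n)$. A mixed-radix linear map $\varphi:\mathbb Z^4\to\mathbb Z$ is injective on this box, where it satisfies $|\varphi|\le N_0=O(n\log^2n)$. Let $N=R(2N_0+1)=O(n\log^3 n)$, and define

$$A=\{R(N_0+\varphi(\mathbf v)):\mathbf v\in V\},\qquad D=\{R(N_0-\varphi(\mathbf p))+r:\ 0\le r<R,\ \mathbf p\in\Pi_r\}.$$

Every sum has the form $R(2N_0+\varphi(\mathbf v-\mathbf p))+r$. It determines $r$ and the translation $\mathbf t=\mathbf v-\mathbf p$. Its representations correspond bijectively to the vertices of $V\cap(\mathbf t+\Pi_r)$, so there are at most three. We mark the sum if $\mathbf t+\Pi_r\subseteq V$ and $\Pi_r$ is either the triangle or the second copy of a two-point pattern. In particular, sums with three representations are marked.

View $Y\subseteq A$ as a color class of $V$. The conditions $\delta_j(Y)\in\{0,1\}$ then say the following.

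- For a linked pair, the first copy of its pattern allows at most one of the two vertices in $Y$, and the second copy requires at least one.
- For a triangle contained in $V$, one or two of its vertices must be in $Y$.
- Every other integer is unmarked and has at most one representation, so it imposes no condition.

The solutions of the sum instance are thus exactly the required colorings. ◀
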